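\documentclass[12pt]{article}
\usepackage[authoryear]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\expit}{expit}

\begin{document}

\title{\bf Transfer Learning under Arbitrary Priors: Gaussian Random Effects after Logarithmically Many Target Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
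\maketitle

\begin{abstract}
When a source model is transferred to a small target sample, the discrepancy between the two populations has too many parameters to estimate. The RECaST method of Hickey, Williams and Hector replaces it by a random effect. We prove that a random effect model emerges whatever one believes about the discrepancy. Suppose that the target differs from an arbitrary source model by a linear combination, of bounded norm, of $p$ sub-Gaussian features with arbitrary dependence. For every prior, the exact posterior predictive distribution is within $\eps$ of a Gaussian random effect model at all but $O_\eps(\log p)$ sample sizes, and at every sample size beyond a power of $\log p$. This is a Bernstein--von Mises theorem that requires neither posterior consistency nor a smooth, sparse or product prior. For features that only have bounded moments, such as polynomial features, the number of exceptions is $O(p^{1/2+\eta})$ for every $\eta>0$. The order $\log p$ and the exponent $1/2$ are optimal. As a frequentist consequence, with that many additional labels a random effect procedure can match the risk of any given transfer learning method at every target parameter while attaining nearly nominal coverage. The results apply to continuous and binary responses.
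\end{abstract}

\noindent{\it Keywords:} Bernstein--von Mises theorem, Conditional central limit theorem, Model calibration, Posterior predictive distribution.

\section{Introduction}

A small hospital that adopts a prediction model trained elsewhere needs to know how far to trust it for each of its own patients. The model may use millions of features, while the hospital has a few hundred labeled records. The difference between the {\em source} and {\em target} regression functions then cannot be estimated, and most of it has to be reported as uncertainty.

\citet{hickey} propose treating this difference as a random effect attached to each prediction. Their method, RECaST, accepts any source model and returns posterior predictive sets. They derive the law of the random effect for linear models with Gaussian features, and appeal informally to central limit theory for other high-dimensional models. Their coverage theorem concerns a growing number of labels at one feature vector. This leaves a basic question. An analyst who knows how the populations are related would place a prior on the whole discrepancy, and that prior could be sparse, low rank, multimodal or discrete. Why should the resulting predictions resemble a random effect model, and how many target labels does it take before they do?

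We answer this question for all priors at once. Let the discrepancy be $\theta^\top x$, where $x$ is a vector of $p$ possibly nonlinear features and $\|\theta\|\le1$. A {\em Gaussian random effect model} describes the discrepancy at a new point as $\N(a^\top x,x^\top Ax)$. Our main result, Theorem \ref{thm:main}, says that for sub-Gaussian features the exact Bayesian prediction is close to such a model at all but $O(\log p)$ sample sizes. Under moment bounds alone, the number of exceptions is $O(p^{1/2+\eta})$. Proposition \ref{prop:lower} shows that $\log p$ and $\sqrt p$ exceptions, respectively, can occur. The Gaussian shape thus appears long before $\theta$ can be estimated, while the posterior variance of $\theta^\top x$ may still be of order one. Theorem \ref{thm:freq} removes the prior and shows that, at the same cost in labels, nothing is lost by restricting attention to random effect procedures.

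Much of the theory of high-dimensional transfer learning assumes a particular form of similarity, such as the approximately sparse discrepancies of \citet{li2022} and \citet{tian}. Bayesian methods encode similarity in a particular prior \citep[e.g.,][]{raina}. Bernstein--von Mises theorems for regression in growing dimension are given by \citet{ghosal} and \citet{bontemps}, and under sparsity by \citet{castillo} and \citet{lilu}. In these results the posterior contracts around the true parameter. Without contraction, \citet{saenz} describe posterior marginals when the sample size is proportional to $p$, and \citet{leedeb} study posterior projections under product priors. The closest precedent known to us is \citet{reevespfister}. For independent Gaussian features and a product prior, they show that the posterior of a new measurement is nearly Gaussian on average over the sample size; see also \citet{reeves}. We know of no such result for arbitrary priors and dependent non-Gaussian features.

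Our main probabilistic tool, Theorem \ref{thm:clt}, belongs to the literature on Gaussian projections begun by \citet{sudakov} and \citet{diaconis}, which includes the central limit theorem for convex sets \citep{klartag}. There the direction of projection is spherically symmetric. \citet{jiang} consider log-concave directions and relate the problem to the Kannan--Lov\'asz--Simonovits conjecture, which has since been proved \citep[see][]{bkl}. Our direction is an arbitrary sub-Gaussian vector, which may be discrete and need not have a concentrated norm. The scale $\sqrt p$ is known to govern the estimation of certain scalar functionals \citep{kong,lee2023}. Here it governs the shape of the posterior.

Several devices in the proofs come from earlier work. Simplifying a posterior with a little side information follows \citet{montanari}, and Gaussian side information is the stochastic localization of \citet{eldan} and \citet{elalaoui}. The reason that $\log p$ bits control bounded quadratic forms is the entropy bound for density matrices that also underlies \citet{aaronson}. We use the high-order cumulant criterion of \citet{janson}, the padding of a sample with artificial observations from \citet{axelrod}, and a minimax argument in the style of \citet{sandroni}.

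Section \ref{sec:framework} sets out the model and the general results. Sections \ref{sec:continuous} and \ref{sec:binary} specialize them to continuous and binary responses, with the lower bounds in the former. Section \ref{sec:conclusion} discusses limitations. Proofs are collected in Appendix \ref{sec:proofs}.

\section{Random Effect Framework}\label{sec:framework}

\subsection{Model and Assumptions}

Target covariates $Z_1,Z_2,\dots$ are independent copies of a random element $Z$ of a standard Borel space. The source model $f$ is any fixed measurable real function of $Z$. For a feature map $\phi$ into $\R^p$, write $X=\phi(Z)$ and $x=\phi(z)$. In the notation of \citet{hickey}, target labels are generated by
\[
Y_i=h\{g(Z_i),U_i\},\qquad g(z)=f(z)+\theta^\top x,\qquad \|\theta\|\le1,
\]
where $h$ is known and the $U_i$ are independent auxiliary variables with a common known law. Let $Q_u$ denote the law of $h(u,U)$. We assume that these laws are mutually absolutely continuous, with
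\begin{equation}\label{eq:renyi}
\int (dQ_v/dQ_u)^2\,dQ_u\le \exp\{L(u-v)^2\},\qquad u,v\in\R,
\end{equation}
and that
\begin{equation}\label{eq:moments}
\big(\E|v^\top X|^l\big)^{1/l}\le K_l\|v\|,\qquad v\in\R^p,\quad l=2,3,\dots.
\end{equation}
The features are {\em sub-Gaussian} if one can take $K_l=K\sqrt l$. Fix $\eta>0$ and put
\[
N_p=\begin{cases}\log(2p)&\text{for sub-Gaussian features},\\ p^{1/2+\eta}&\text{in general}.\end{cases}
\]
In the statements below, $C$ depends only on the accuracy $\eps$ and on $L$, $(K_l)$ and $\eta$. In particular, it does not depend on $p$, the source model or the prior.

There is no assumption of independence among the features and no lower bound on their covariance. Any fixed bound on $\|\theta\|$ can be absorbed into $(K_l)$. An intercept, or a sub-Gaussian source prediction $f(Z)$, can be appended to sub-Gaussian features at the cost of a constant factor, so the model includes recalibration of the source by an unknown slope. Condition \eqref{eq:moments} also holds, with dimension-free constants, for an orthonormal basis of the polynomials of any fixed degree in a log-concave covariate \citep{carbery}.

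For $\|a\|\le1$ and positive semidefinite $A$ with $\tr A\le1$, define the random effect predictive distribution $q_{a,A}(\cdot\mid z)$ as the law of
\begin{equation}\label{eq:re}
h\big\{f(z)+a^\top x+(x^\top Ax)^{1/2}\xi,\ U\big\},\qquad \xi\sim\N(0,1)\text{ independent of }U.
\end{equation}
When $f(z)=\theta_S^\top x$, the choice $a=(\delta-1)\theta_S$ and $A=\gamma^2\theta_S\theta_S^\top$ gives the RECaST model with location $\delta$ and scale $\gamma$, except that RECaST takes $\xi$ to be Cauchy.

\subsection{Gaussian Decomposition of a Distribution}

For a law $\nu$ on $\R$, let $d_G(\nu)$ be its Wasserstein distance $W_2$ from the Gaussian law with the same mean and variance. Point masses count as Gaussian. For a law $\mu$ on the unit ball, let $\mu_x$ be the law of $\theta^\top x$ when $\theta\sim\mu$, and set
\[
\G(\mu)=\E\, d_G(\mu_X).
\]
Call $\mu$ {\em $\delta$-regular} if
\[
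\Var_\mu(v^\top\theta)\le\delta\quad\text{and}\quad \Var_\mu(\theta^\top M\theta)\le\delta
\]
for all vectors with $\|v\|\le1$ and all symmetric matrices with operator norm $\|M\|\le1$. The second requirement is familiar from random matrix theory \citep{bai}. Every distribution is mostly made up of polynomially many regular pieces.

\begin{lemma}\label{lem:regular}
For every law $\mu$ on the unit ball and every $\delta\in(0,1)$, there is a partition of the ball into at most $(p+2)^{32/\delta^3}$ cells such that the cells on which the conditional law is not $\delta$-regular have total mass at most $\delta$.
\end{lemma}

The next result says that a regular piece looks Gaussian along every sub-Gaussian random direction.

\begin{theorem}\label{thm:clt}
For every $K$ and $\eps>0$ there is a $\delta>0$ with the following property. In any dimension, if $X$ is sub-Gaussian with constant $K$ and $\mu$ is $\delta$-regular, then $\G(\mu)\le\eps$.
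\end{theorem}

To prove it, we split $X$ into blocks according to the covariance spectrum of $\mu$ and reveal the blocks in order, each preceded by a very noisy observation of itself. The noisy observation removes the higher cumulants of the block. Sub-Gaussianity prevents it from moving the conditional mean appreciably. A martingale argument then combines the blocks.

Under \eqref{eq:moments} alone, we apply the same cumulant estimate with the roles of $X$ and $\theta$ exchanged. The two cases are summarized as follows, with $I$ denoting mutual information.

\begin{lemma}\label{lem:decomp}
For every $\eps>0$ and every law of $\theta$ on the unit ball, there is a random variable $S$, generated from $\theta$ and independent randomness, such that the conditional law $\mu^S$ of $\theta$ given $S$ satisfies
\[
\E\,\G(\mu^S)\le\eps\quad\text{and}\quad I(\theta;S)\le CN_p.
\]
\end{lemma}

\subsection{Theoretical Guarantees}

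Let $\D_n=\{(Z_i,Y_i)\}_{i\le n}$, and let $(\widetilde Z,\widetilde Y)$ be a new target observation with features $\widetilde X$. Give $\theta$ an arbitrary prior on the unit ball, and write $\pi_n(\cdot\mid z)$ for the posterior predictive distribution of $\widetilde Y$ given $\D_n$ and $\widetilde Z=z$. Its expected total variation distance from the family \eqref{eq:re} is
\[
\Delta_n=\E\ \inf_{a,A}\ \E_{\widetilde Z}\TV\big\{\pi_n(\cdot\mid\widetilde Z),\,q_{a,A}(\cdot\mid\widetilde Z)\big\}.
\]
The outer expectation is over data generated under the prior. A single pair $(a,A)$ has to serve for all new covariates.

\begin{theorem}\label{thm:main}
For every $\eps>0$, every source model and every prior:
\begin{enumerate}
\item[(a)] there are at most $CN_p$ integers $n\ge0$ with $\Delta_n>\eps$;
\item[(b)] if the features are sub-Gaussian, then $\Delta_n\le\eps$ for all $n\ge C\{\log(2p)\}^{c}$, where $c$ depends only on $K^2L$.
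\end{enumerate}
\end{theorem}

Because the bound is uniform over priors, it has consequences for fixed $\theta$. Call a measurable function $c(\D_n,z,q,y)\in[-1,1]$ a {\em criterion} if
\[
\int c(\D_n,z,q,y)\,q(dy)\le0\quad\text{for all $\D_n$, $z$ and predictive laws $q$}.
\]
A criterion expresses a property that a correct forecast has on average. One example is the excess of a miscoverage indicator over its nominal level. Another is
\begin{equation}\label{eq:regret}
\ell(d_q,y)-\ell\{d(\D_n,z),y\},
\end{equation}
where $\ell$ is a loss with values in $[0,1]$, $d_q$ is an optimal decision under $q$, and $d$ is any competing procedure, such as a fine-tuned network.

\begin{theorem}\label{thm:freq}
Let $\eps>0$ and $n\ge0$, and let $c_1,\dots,c_m$ be criteria. There is a randomized rule that computes $(\widehat a,\widehat A)$ from the first $n+C(N_p+\log m)$ target observations and satisfies
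\[
\E_\theta\, c_j\big\{\D_n,\widetilde Z,q_{\widehat a,\widehat A}(\cdot\mid\widetilde Z),\widetilde Y\big\}\le\eps
\qquad\text{for all $\|\theta\|\le1$ and all $j$}.
\]
\end{theorem}

With the criterion \eqref{eq:regret}, the random effect rule has risk at most $\eps$ above that of the competitor at every $\theta$. Forecasts of unrestricted form that pass a given family of tests are known to exist \citep{sandroni,dwork}. The new conclusion is that the forecast can always be taken from the family \eqref{eq:re}.

\section{Continuous Response Data}\label{sec:continuous}

\subsection{Model and Prediction}

Let $Y=g(Z)+\sigma U$, with $U\sim\N(0,1)$ and $\sigma>0$ known. Condition \eqref{eq:renyi} holds with $L=\sigma^{-2}$, and the central $1-\alpha$ prediction interval under \eqref{eq:re} is
\[
\mathcal I(z)=f(z)+\widehat a^\top x\ \pm\ \Phi^{-1}(1-\alpha/2)\,\big(x^\top\widehat Ax+\sigma^2\big)^{1/2}.
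\]
For a subgroup $G$ of covariate values, both signs of $\mathbf 1\{z\in G\}[\mathbf 1\{y\notin\mathcal I(z)\}-\alpha]$ are criteria. Theorem \ref{thm:freq} therefore provides one rule that matches a chosen competitor and satisfies
\[
\big|P_\theta\{\widetilde Y\notin\mathcal I(\widetilde Z),\ \widetilde Z\in G\}-\alpha P(\widetilde Z\in G)\big|\le\eps
\]
for all $\theta$ and each of polynomially many (in $p$) specified subgroups, using $O(N_p)$ additional labels. The probability is over the training data, the randomization and the new observation.

\subsection{Theoretical Guarantees}

With Gaussian innovations, the conclusion passes from the label to the regression function. Let $\mu_n$ be the posterior of $\theta$, with mean $a_n$ and covariance $A_n$. Then $\G(\mu_n)$ is the average over $z$ of the $W_2$ distance between the posterior of $g(z)$ and $\N\{f(z)+a_n^\top x,\ x^\top A_nx\}$.

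\begin{corollary}\label{cor:bvm}
For every $\eps>0$ there is an $\eps'>0$, depending only on $\eps$, $\sigma$ and $(K_l)$, such that $\Delta_n\le\eps'$ implies $\E\,\G(\mu_n)\le\eps$. Hence Theorem \ref{thm:main} holds with $\E\,\G(\mu_n)$ in place of $\Delta_n$.
\end{corollary}

At typical covariates where $f$ is not close to zero, the posterior of the RECaST ratio $g(z)/f(z)$ is thus nearly Gaussian, with standard deviation $(x^\top A_nx)^{1/2}/|f(z)|$. This is compatible with Lemma 1 of \citet{hickey}, whose Cauchy law describes how the ratio varies across covariates.

The next result shows that the order $\log p$ and the exponent $1/2$ cannot be improved. In part (b) the features satisfy \eqref{eq:moments} with $K_l=l$. Weakening sub-Gaussian tails to sub-exponential tails therefore already raises the cost from logarithmic to polynomial.

\begin{proposition}\label{prop:lower}
Let $f=0$ and $\sigma=1$. There is an absolute constant $c>0$ such that the following hold for all sufficiently large $p$.
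\begin{enumerate}
\item[(a)] If $X$ is uniform on $\{-1,1\}^p$ and $\theta$ is a uniformly chosen standard basis vector, then $\Delta_n\ge c$ for every $n\le c\log p$.
\item[(b)] Let $p=d^2$. If $X=G_1\otimes G_2$ for independent $G_1,G_2\sim\N(0,I_d)$, and $\theta=v_1\otimes v_2$ for independent uniform unit vectors $v_1,v_2$, then $\Delta_n\ge c$ for every $n\le c\sqrt p$.
\end{enumerate}
\end{proposition}

\section{Binary Response Data}\label{sec:binary}

Let $Y=\mathbf 1[U<\expit\{g(Z)\}]$, with $U$ uniform on $(0,1)$. With $\psi(u)=\log(1+e^u)$, the logarithm of the left side of \eqref{eq:renyi} is $\psi(2v-u)-2\psi(v)+\psi(u)$, so the condition holds with $L=1/4$. Theorem \ref{thm:main} gives the approximation
\[
\int\expit\{f(z)+\theta^\top x\}\,\mu_n(d\theta)\ \approx\ \E_\xi\expit\big\{f(z)+a^\top x+(x^\top Ax)^{1/2}\xi\big\}.
\]
Thus an arbitrary posterior mixture of logistic models reduces to one logistic model with a Gaussian random effect. For sub-Gaussian features, the proof of part (b) gives the exponent $c=2$. Since one binary label does not identify a mixing distribution, the statement concerns predicted probabilities and not the posterior of $g(z)$.

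Let $\Gamma^\alpha(q)$ be the prediction set used in RECaST: the more probable label if its probability under $q$ is at least $1-\alpha$, and $\{0,1\}$ otherwise. Then $\mathbf 1\{z\in G\}[\mathbf 1\{y\notin\Gamma^\alpha(q)\}-\alpha]$ is a criterion, as is the difference in Brier score between $q$ and a competing forecast. By Theorem \ref{thm:freq}, one random effect rule controls both, up to $\eps$, at every $\theta$.

\section{Concluding Remarks}\label{sec:conclusion}

A random effect description of the gap between source and target loses almost nothing, whatever the prior. Knowledge of how the populations are related affects predictions only through a linear correction and a quadratic variance, apart from a number of sample sizes that is governed by the tails of the features.

The results have limits. The dependence of $C$ on $\eps$ comes from compactness arguments and is not explicit. The rule in Theorem \ref{thm:freq} depends on the covariate distribution, and we do not give an efficient algorithm for it. The matrix $A$ need not have the rank-one form used in RECaST, so the theorems do not validate that particular parameterization. We leave open whether Theorem \ref{thm:main}(b) holds with $c=1$ and whether the factor $p^\eta$ can be removed.

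\appendix

\section{Proofs}\label{sec:proofs}

We write $\|\cdot\|_F$ for the Frobenius norm of a tensor, $\|\cdot\|_1$ for the trace norm, and $\widehat\nu$ for a characteristic function. We use the variational inequality
\begin{equation}\label{eq:dv}
\E\Big[F(\xi,T)-\log\int e^{F(x,T)}P_\xi(dx)\Big]\le I(\xi;T),
\end{equation}
and the standard bounds $I(\xi;\sqrt t\,\xi+G)\le\frac12\log\det(I_d+t\,\mathrm{Cov}\,\xi)\le\frac t2\E\|\xi\|^2$ for $\xi\in\R^d$ and independent standard Gaussian $G$. Two supporting lemmas come first.

\begin{lemma}\label{lem:laws}
Consider a sequence of random laws $\nu$ on $\R$ for which $\E\int|x|^l\,d\nu$ is bounded for each $l$.
\begin{enumerate}
\item[(a)] Let $\nu'$ be random laws whose fourth moments are bounded in probability. If $\widehat\nu(\omega)-\widehat{\nu'}(\omega)\to0$ in probability for each $\omega$, then $W_2(\nu,\nu')\to0$ in probability. If the $\nu'$ are Gaussian, then also $\E\,d_G(\nu)\to0$.
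\item[(b)] If, for some $m_0$, the cumulant of $\nu$ of each order $m\ge m_0$ tends to zero in probability, then $\E\,d_G(\nu)\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:laws}]
Since $d_G(\nu)$ is at most twice the standard deviation of $\nu$, it is uniformly integrable, and convergence in probability suffices.

(a) The laws with fourth moment at most $R$ form a $W_2$-compact set. On this set $\int|\widehat\nu-\widehat{\nu'}|e^{-\omega^2}d\omega$ is a $W_2$-continuous metric, so it is uniformly equivalent to $W_2$. Its expectation tends to zero by dominated convergence, which proves the first claim. If $\nu'$ is Gaussian, its distance from the Gaussian law matched to $\nu$ is the Euclidean distance between the two pairs (mean, standard deviation). This is at most $W_2(\nu,\nu')$, so $d_G(\nu)\le2W_2(\nu,\nu')$.

(b) Theorem 1 of \citet{janson} states that a sequence of laws converges weakly to a possibly degenerate Gaussian law, with convergence of moments, if its means and variances converge and its cumulants of every order $m\ge m_0$ tend to zero. Consequently, given $R$ and $\eps$, there is a $k$ such that every law with variance at most $R$, and with cumulants of orders $m_0,\dots,k$ at most $1/k$ in absolute value, has $d_G\le\eps$. Otherwise a subsequence of centered counterexamples would contradict that theorem. The claim follows.
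\end{proof}

\begin{lemma}\label{lem:smooth}
Let $(\xi,T)$, $u$, $t$ and $B$ be independent. Here $\xi,u\in\R^d$ have all moments, $T$ is any random vector, $t$ is uniform on $[0,\tau]$, and $B$ is a standard Brownian motion in $\R^d$. Suppose that $\E|u^\top\xi|^l\le c_l$ for all $l$. Let $\kappa_m$ be the $m$th cumulant of the conditional law of $u^\top\xi$ given $(u,t,T,t\xi+B_t)$. Then, for $m\ge2$ and $s>0$,
\[
\E|\kappa_m|\le C_m(s/\tau)^{1/2}+\Big\{(m-1)!\,s^{1-m}\,\E\|\xi\|^2\ \E|u^\top u'|^m\Big\}^{1/2},
\]
where $u'$ is an independent copy of $u$ and $C_m$ depends only on $m$ and $(c_l)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:smooth}]
First take $t>0$ to be deterministic. Put $y_t=t\xi+B_t$ and $\mathcal H_t=\sigma(T,\,y_{t'}:t'\le t)$. The law of $\xi$ given $\mathcal H_t$ is its law given $T$, reweighted by $\exp(y_t^\top\xi-t\|\xi\|^2/2)$. If $a_t(y_t)$ denotes its mean, then its $m$th cumulant tensor is $\mathcal K_t=\nabla^{m-1}a_t(y_t)$. The weight is a decreasing function of $\|\xi-y_t/t\|$, so reweighting does not increase the moments of that distance. Hence $a_t$ and its derivatives grow at most polynomially, which justifies Gaussian integration by parts.

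Given $(\mathcal H_t,\xi)$, the vector $y_{t+s}$ is $\N(y_t+s\xi,sI_d)$. Bessel's inequality for Hermite polynomials, applied to each coordinate of $a_{t+s}$, gives
\[
\frac{s^{m-1}}{(m-1)!}\big\|\E(\mathcal K_{t+s}\mid\mathcal H_t,\xi)\big\|_F^2\le\E\big\{\|a_{t+s}(y_{t+s})\|^2\mid\mathcal H_t,\xi\big\}.
\]
By Jensen's inequality, $\overline{\mathcal K}_t=\E(\mathcal K_{t+s}\mid\mathcal H_t)$ satisfies $\E\|\overline{\mathcal K}_t\|_F^2\le(m-1)!\,s^{1-m}\E\|\xi\|^2$. For any fixed tensor $\mathcal K$, with $w(u)$ the sign of $\langle\mathcal K,u^{\otimes m}\rangle$,
\[
\E|\langle\mathcal K,u^{\otimes m}\rangle|\le\|\mathcal K\|_F\,\|\E\{w(u)u^{\otimes m}\}\|_F\le\|\mathcal K\|_F\,(\E|u^\top u'|^m)^{1/2}.
\]
So $\E|\langle\overline{\mathcal K}_t,u^{\otimes m}\rangle|$ is at most the second term of the claimed bound.

It remains to compare $\mathcal K_t$ with $\overline{\mathcal K}_t$. The moment $M_l(t)=\E\{(u^\top\xi)^l\mid\mathcal H_t,u\}$ is a martingale with second moment at most $c_{2l}$. Therefore
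\[
\frac1\tau\int_0^\tau\E|M_l(t+s)-M_l(t)|^2dt=\frac1\tau\int_0^\tau\{\E M_l(t+s)^2-\E M_l(t)^2\}\,dt\le\frac{c_{2l}\,s}{\tau}.
\]
The $m$th cumulant is a fixed polynomial in $M_1,\dots,M_m$, all of whose moments are bounded in terms of $(c_l)$. For uniform $t$, the Cauchy--Schwarz inequality now gives $\E|\langle\mathcal K_{t+s}-\mathcal K_t,u^{\otimes m}\rangle|\le C_m(s/\tau)^{1/2}$. Conditioning on $(t,\mathcal H_t,u)$ gives the same bound for $\overline{\mathcal K}_t-\mathcal K_t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:regular}]
Let $\bar\theta=2^{-1/2}(\theta,\,1,\,(1-\|\theta\|^2)^{1/2})$, a unit vector in $\R^{p+2}$. Assign to each cell the matrix $\rho=\E(\bar\theta\bar\theta^\top\mid\text{cell})$ and the entropy $H(\rho)=-\tr(\rho\log\rho)\in[0,\log(p+2)]$.

If a cell is not $\delta$-regular, then some function $F=\bar\theta^\top\bar M\bar\theta$ with $\|\bar M\|\le2$ and $|F|\le1$ has variance greater than $\delta$ on it. Thus $\E|F-\E F|>\delta/2$ within the cell. Split the cell according to whether $F>\E F$, into parts with relative masses $\pi_\pm$ and matrices $\rho_\pm$. Then
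\[
2\sum_\pm\pi_\pm\|\rho_\pm-\rho\|_1\ge\sum_\pm\pi_\pm|\tr\{\bar M(\rho_\pm-\rho)\}|=\E|F-\E F|>\delta/2.
\]
The quantum Pinsker inequality $\tr\{\rho'(\log\rho'-\log\rho)\}\ge\frac12\|\rho'-\rho\|_1^2$ \citep[see][]{watrous} yields
\[
H(\rho)-\sum_\pm\pi_\pm H(\rho_\pm)=\sum_\pm\pi_\pm\tr\{\rho_\pm(\log\rho_\pm-\log\rho)\}\ge\delta^2/32.
\]
Start from the trivial partition. As long as the irregular cells have mass greater than $\delta$, split all of them. Each round at most doubles the number of cells and lowers the average entropy by at least $\delta^3/32$. There are therefore at most $32\delta^{-3}\log(p+2)$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Take any sequence of triples $(p,X,\mu)$ in which $\mu$ is $\delta$-regular and $\delta\to0$. We must show that $\G(\mu)\to0$. After rescaling $X$ by a constant depending on $K$, we may assume that $\E\exp\{v^\top(X-\E X)\}\le\exp(\|v\|^2/4)$ for all $v$.

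Let $r=\theta-\E\theta$ have covariance $A$, and let $r'$ be an independent copy. Then $\|r\|\le2$, $\tr A\le1$ and $\|A\|\le\delta$. Fix $\omega\in\R$, and let $u$ denote either $\omega r$ or $\omega(r-r')$. It is centered with covariance $cA$, where $c=\omega^2$ or $2\omega^2$, respectively. In this proof, constants may depend on $\omega$. For symmetric $M$, regularity gives $\Var(r^\top Mr)\le9\delta\|M\|^2$, and $\Var(r^\top Mr')=\tr(AMAM)\le\delta\|M\|^2$. Hence
\begin{equation}\label{eq:u}
\|u\|\le C,\qquad\Var(u^\top Mu)\le C\delta\|M\|^2.
\end{equation}
Choose integers $k\to\infty$ with $k^k\le\log(1/\delta)$, and put $\tau=k^{-k-1}$ and $s=\tau/k$.

\medskip\noindent{\em Step 1: spectral blocks.}
For $l\ge0$, let level $l$ consist of the eigenvectors of $A$ with eigenvalue in $(k^{-l-1},k^{-l}]$. Some residue class of levels modulo $k$ has total trace at most $1/k$. Discard these levels and the kernel of $A$. The remaining levels form runs of at most $k-1$ consecutive levels. Let $E_1,E_2,\dots$ be the nonzero subspaces spanned by the runs, in decreasing order of eigenvalue. Write $d_j$ for the dimension of $E_j$, and $\lambda_j$ and $w_j$ for the largest eigenvalue and the trace of $A$ on it. For $i<j$, each eigenvalue on $E_i$ is at least $k^{j-i}\lambda_j$, because successive blocks are separated by a discarded level. Consequently,
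\begin{equation}\label{eq:blocks}
\lambda_jd_j\le k^kw_j,\qquad\sum_j\lambda_j\sum_{i<j}d_i\le\frac1{k-1}.
\end{equation}

Let $X_j$ be the projection on $E_j$ of $X-\E X+G_0/k$, where $G_0$ is an independent standard Gaussian vector. Then $\E\exp(v^\top X_j)\le\exp(\|v\|^2/2)$. Let $t$ be uniform on $[0,\tau]$, and let $y_j=tX_j+B_j(t)$ for independent Brownian motions $B_j$ in $E_j$. Define the filtration
\[
\F_j=\sigma(t,\ X_1,\dots,X_{j-1},\ y_1,\dots,y_j),
\]
and let $b_j$ and $\Sigma_j$ be the conditional mean and covariance of $X_j$ given $\F_j$. All of these objects are independent of $(r,r')$ and do not depend on $\omega$.

\medskip\noindent{\em Step 2: the filtration reveals little.}
Let $I_j=I(X_j;\F_j)$. The blocks are conditionally independent given $X$, and $y_1,\dots,y_{j-1}$ add no information about $X_j$ once $X_1,\dots,X_{j-1}$ are known. The Gaussian information bounds give
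\[
I_j\le\tfrac12\log(1+k^2)\sum_{i<j}d_i+\tfrac12\tau d_j,
\]
so $\sum_j\lambda_jI_j\to0$ by \eqref{eq:blocks}.

Applying \eqref{eq:dv} to $b_j^\top X_j$ gives $\E\|b_j\|^2\le2I_j$. For a fixed orthogonal projection $P$ on $E_j$, the identity $e^{\|Px\|^2/4}=\E\exp(G^\top Px/\sqrt2)$, with $G$ standard Gaussian, gives $\E\exp(\|PX_j\|^2/4)\le2^{\operatorname{rank}(P)/2}$. Apply \eqref{eq:dv} to $\|PX_j\|^2/4$, now with $P$ the spectral projection of $\Sigma_j$ on $(2,\infty)$. This gives $\E\tr(\Sigma_j-2)_+\le4I_j$, where $(M-2)_+$ replaces each eigenvalue $\lambda$ of $M$ by $\max(\lambda-2,0)$. Hence
\begin{equation}\label{eq:little}
\sum_j\E\,b_j^\top Ab_j\to0,\qquad\sum_j\E\tr\{A(\Sigma_j-2)_+\}\to0.
\end{equation}
Put $X^*=\sum_j(X_j-b_j)$. Accounting for the mean of $X$, the added noise, the discarded levels and the $b_j$, we obtain
\begin{equation}\label{eq:star}
\E\{r^\top(X-X^*)\}^2\le4\Big(\delta\|\E X\|^2+k^{-2}+k^{-1}+\sum_j\E\,b_j^\top Ab_j\Big)\to0.
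\end{equation}

\medskip\noindent{\em Step 3: overlaps within a block.}
Let $u_j$ be the projection of $u$ on $E_j$, let $u_j'$ be an independent copy, and put $R=u_j^\top u_j'$. Then $\E R^2\le C\lambda_j\le C\delta$. We claim that
\begin{equation}\label{eq:overlap}
\E|R|^m\le C_m\lambda_j\delta^{1/4},\qquad m\ge3.
\end{equation}
Let $\Gamma$ be a $d_j\times d_j$ matrix of independent standard Gaussian entries, and define
\[
\gamma(v)=\|v\|^2\operatorname{sign}(v^\top\Gamma v),\qquad T_\Gamma=\E_u\{\gamma(u_j)u_ju_j^\top\}.
\]
For nonzero $v$ and $v'$, the arcsine formula for Gaussian signs gives
\[
\E_\Gamma\gamma(v)\gamma(v')=\frac2\pi\|v\|^2\|v'\|^2\arcsin\frac{(v^\top v')^2}{\|v\|^2\|v'\|^2}\in\Big[\frac2\pi(v^\top v')^2,\ (v^\top v')^2\Big].
\]
It follows that $\E_\Gamma\|T_\Gamma\|_F^2\ge(2/\pi)\E R^4$ and $\E_\Gamma\{\E_u\gamma(u_j)\}^2\le\E R^2\le C\delta$. Since $\gamma(u_j)$ is bounded, $\|T_\Gamma\|\le C\lambda_j$. Also, by \eqref{eq:u},
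\[
\|T_\Gamma\|_1=\sup_{\|M\|\le1}\E_u\{\gamma(u_j)\,u_j^\top Mu_j\}\le C\sqrt\delta+C|\E_u\gamma(u_j)|.
\]
The inequality $\|T_\Gamma\|_F^2\le\|T_\Gamma\|\,\|T_\Gamma\|_1$ now gives $\E R^4\le C\lambda_j\sqrt\delta$. Since $\E|R|^3\le(\E R^2\,\E R^4)^{1/2}$ and $R$ is bounded, \eqref{eq:overlap} follows.

\medskip\noindent{\em Step 4: the increments are conditionally Gaussian.}
Define
\[
\zeta_j=u^\top(X_j-b_j),\qquad\chi_j=u^\top\Sigma_ju,\qquad D_j=\big|\E(e^{\ii\zeta_j}\mid\F_j,u)-e^{-\chi_j/2}\big|.
\]
We show that
\begin{equation}\label{eq:increments}
\sum_j\E D_j\to0.
\end{equation}
Apply Lemma \ref{lem:smooth} with $\xi=X_j$, $T=(X_1,\dots,X_{j-1})$ and direction $u_j$. By \eqref{eq:blocks}, \eqref{eq:overlap} and $\E\|X_j\|^2\le d_j$, the conditional cumulant of $\zeta_j$ of order $m\ge3$ has expected absolute value at most
\[
C_mk^{-1/2}+C_m\big(s^{1-m}k^k\delta^{1/4}\big)^{1/2}.
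\]
This does not depend on $j$, and it tends to zero because $1/s\le\log^2(1/\delta)$. Lemma \ref{lem:laws}(b), applied to a block maximizing $\E D_j$, gives $\max_j\E D_j\to0$.

Fix $w_0>0$. At most $1/w_0$ blocks have $w_j\ge w_0$, so their contribution to \eqref{eq:increments} vanishes. For the other blocks, Taylor expansion gives $\E D_j\le C\E|\zeta_j|^3\le C\E\|u_j\|^3$. In \eqref{eq:u}, let $M$ act as an independent random sign on each $E_j$ and average over the signs. This gives $\sum_j\Var(\|u_j\|^2)\le C\delta$. Since $\E\|u_j\|^2=cw_j$,
\[
\sum_{j:w_j<w_0}\E\|u_j\|^3\le(\E\|u\|^2)^{1/2}\Big(\sum_{j:w_j<w_0}\E\|u_j\|^4\Big)^{1/2}\le C(\delta+w_0)^{1/2}.
\]
As $w_0$ is arbitrary, \eqref{eq:increments} follows.

\medskip\noindent{\em Step 5: combining the blocks.}
Let $V_j=\sum_{i\le j}\tr(A\Sigma_i)$, with $V_0=0$. Its final value $V$ satisfies $\E V\le1$. Fix $H>0$, and let $J$ be the largest $j$ with $V_j\le H$. The matrix $M=\sum_{j\le J}\Sigma_j$ is block diagonal and independent of $u$. Write it as $(M-2)_+$ plus a matrix of norm at most $2$. By \eqref{eq:little} and \eqref{eq:u},
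\begin{equation}\label{eq:qv}
\E\Big|\sum_{j\le J}\chi_j-cV_J\Big|\to0.
\end{equation}
Let $J'$ be the largest $j\le J$ with $\chi_1+\dots+\chi_j\le cH+1$. Then $P(J'\ne J)\to0$ by \eqref{eq:qv}. The event $\{j\le J'\}$, the variables $\chi_1,\dots,\chi_j$ and the variables $\zeta_1,\dots,\zeta_{j-1}$ are all determined by $(\F_j,u)$. Telescoping and conditioning therefore give
\[
\Big|\E\exp\Big\{\sum_{j\le J'}(\ii\zeta_j+\chi_j/2)\Big\}-1\Big|\le e^{(cH+1)/2}\sum_j\E D_j\to0.
\]
By \eqref{eq:qv} and boundedness,
\begin{equation}\label{eq:expo}
\E\exp\Big(\ii\sum_{j\le J}\zeta_j+cV_J/2\Big)\to1.
\end{equation}
Now set
\[
\Psi=e^{\omega^2V_J/2}\ \E_r\exp\Big\{\ii\omega\sum_{j\le J}r^\top(X_j-b_j)\Big\}.
\]
For the two choices of $u$, \eqref{eq:expo} says that $\E\Psi\to1$ and $\E|\Psi|^2\to1$. Thus $\E|\Psi-1|^2\to0$. With probability at least $1-1/H$ we have $V\le H$, in which case $J$ is the last block. Since $H$ is arbitrary, \eqref{eq:star} gives
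\[
\E_r\exp(\ii\omega r^\top X)-\exp(-\omega^2V/2)\to0\quad\text{in probability}
\]
for every $\omega$. Lemma \ref{lem:laws}(a), with $\nu'=\N(0,V)$, shows that $\G(\mu)\to0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:decomp}]
For sub-Gaussian features, let $S$ be the cell containing $\theta$ in the partition of Lemma \ref{lem:regular}. Then $I(\theta;S)\le32\delta^{-3}\log(p+2)$. Every law on the ball has $\G\le2K_2$, so the irregular cells contribute at most $2K_2\delta$ to $\E\,\G(\mu^S)$. Theorem \ref{thm:clt} handles the regular cells once $\delta$ is small enough in terms of $\eps$ and $K$.

In the general case, let $H\ge1$, $\tau=H^2p^{1/2+\eta}$ and $s=\tau/H$. Take $S=(t,\,t\theta+B_t)$ with $t$ uniform on $[0,\tau]$, so that $I(\theta;S)\le\tau/2$. For an independent copy $X'$ of $X$, condition \eqref{eq:moments} gives
\[
\E|X^\top X'|^m\le K_m^m\,\E\|X'\|^m\le K_m^{2m}p^{m/2}.
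\]
Apply Lemma \ref{lem:smooth} with $\xi=\theta$ and $u=X$. For $m\ge\max\{3,\,1+1/(2\eta)\}$, the $m$th cumulant of $\mu^S_X$ has expected absolute value at most
\[
C_mH^{-1/2}+C_m\big(s^{1-m}p^{m/2}\big)^{1/2}\le2C_mH^{-1/2}.
\]
By Lemma \ref{lem:laws}(b), $\E\,\G(\mu^S)\to0$ along every sequence of problems with $H\to\infty$. Hence some $H$ depending only on $\eps$, $\eta$ and $(K_l)$ suffices.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:renyi} and the inequalities of Jensen and Pinsker,
\begin{equation}\label{eq:kl}
\KL(Q_u\|Q_v)\le L(u-v)^2,\qquad\TV(Q_u,Q_v)\le(L/2)^{1/2}|u-v|.
\end{equation}
Let
\[
e_n=\E\KL\{Q_{g(\widetilde Z)}\,\|\,\pi_n(\cdot\mid\widetilde Z)\}=I(\theta;Y_{n+1}\mid Z_{n+1},\D_n).
\]
This is the smallest Bayes risk, under Kullback--Leibler loss, of any predictive distribution based on $\D_n$. So $e_n$ is nonincreasing, and comparison with the prediction $Q_{f(\widetilde Z)}$ gives $e_0\le LK_2^2$.

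(a) Put $\eps_0=\eps/(1+\sqrt L)$ and fix $n$. Apply Lemma \ref{lem:decomp}, with accuracy $\eps_0$, to the posterior given $\D_n$. The construction is measurable in $\D_n$ if each splitting function in Lemma \ref{lem:regular} is the first suitable member of a fixed countable dense family. We obtain a variable $S$ with $I(\theta;S\mid\D_n)\le I_0=CN_p$ that is conditionally independent of later observations given $(\theta,\D_n)$.

Let $\pi^S_{n+i}$ and $e^S_{n+i}$ be the predictive distribution and its risk when $S$ is known in addition to $\D_{n+i}$. Then $e^S_{n+i}$ is nonincreasing in $i$, and
\[
e_{n+i}-e^S_{n+i}=I(S;Y_{n+i+1}\mid Z_{n+i+1},\D_{n+i})=\E\KL(\pi^S_{n+i}\,\|\,\pi_{n+i}).
\]
By the chain rule and data processing, these differences sum over $i\ge0$ to at most $I_0$. Let $k=\lceil I_0/\eps_0^2\rceil$. For some $i<k$ the difference is at most $\eps_0^2$, and monotonicity gives
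\[
\E\KL(\pi_n^S\,\|\,\pi_n)=e_n-e_n^S\le e_n-e^S_{n+i}\le e_n-e_{n+k}+\eps_0^2.
\]
Let $a_S$ and $A_S$ be the mean and covariance of $\theta$ given $(\D_n,S)$. By \eqref{eq:kl} and Lemma \ref{lem:decomp}, $\E\TV(\pi_n^S,q_{a_S,A_S})\le\sqrt L\,\eps_0$. Since $(\D_n,S)$ is independent of $\widetilde Z$, Pinsker's inequality yields
\[
\Delta_n\le\big\{(e_n-e_{n+k}+\eps_0^2)/2\big\}^{1/2}+\sqrt L\,\eps_0.
\]
Thus $\Delta_n\le\eps$ whenever
\begin{equation}\label{eq:flat}
e_n-e_{n+k}\le\eps_0^2.
\end{equation}
Finally, $\sum_{n\ge0}(e_n-e_{n+k})\le ke_0$, so \eqref{eq:flat} fails for at most $kLK_2^2/\eps_0^2\le CN_p$ values of $n$.

(b) We verify \eqref{eq:flat} for large $n$. Let $P_\theta$ be the law of one observation, and put $\Lambda=dP_0/dP_\theta$. For $0<\alpha\le1$, Jensen's inequality conditional on $Z$ and \eqref{eq:renyi} give
\[
\E_\theta\Lambda^{1+\alpha}=\E_0\Lambda^\alpha\le\E\exp\{\alpha L(\theta^\top X)^2\}.
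\]
For sub-Gaussian features this is bounded if $\alpha$ is small enough in terms of $K^2L$. In the logistic model $\Lambda\le\exp|\theta^\top X|$, so $\E_\theta\Lambda^2=\E_0\Lambda$ is bounded and we can take $\alpha=1$.

Insert a draw from $P_0$ at a uniformly random position in a sample of size $N-1$ from $P_\theta$. The result has density $N^{-1}\sum_{i\le N}\Lambda(Z_i,Y_i)$ with respect to $P_\theta^{\otimes N}$. The inequality of \citet{vonbahr}, $\E|\sum_iW_i|^{1+\alpha}\le2\sum_i\E|W_i|^{1+\alpha}$ for independent centered $W_i$, bounds the total variation distance between the two laws by $CN^{-\alpha/(1+\alpha)}$. After $k$ insertions, $\D_n$ becomes a padded sample whose law is within $Ckn^{-\alpha/(1+\alpha)}$ of that of $\D_{n+k}$, for every $\theta$.

For $0<\lambda\le1/2$, consider the prediction $(1-\lambda)\pi_{n+k}(\cdot\mid z)+\lambda Q_{f(z)}$. Computed from $\D_{n+k}$, it has Bayes risk at most $e_{n+k}+2\lambda$. For any data and any $\theta$, its loss averaged over $\widetilde Z$ lies between $0$ and $LK_2^2+\log(1/\lambda)$. Computing it from the padded sample uses only $\D_n$, so
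\[
e_n\le e_{n+k}+2\lambda+C\{LK_2^2+\log(1/\lambda)\}\,k\,n^{-\alpha/(1+\alpha)}.
\]
We may assume $\eps<1$ and take $\lambda=\eps_0^2/4$. Then \eqref{eq:flat} holds for $n\ge Ck^{1+1/\alpha}$, which proves the claim with $c=1+1/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:freq}]
Let $\eps_0=\eps/8$, let $N^*$ be the bound in Theorem \ref{thm:main}(a) for accuracy $\eps_0$, and allow $N=n+\lceil N^*+\eps_0^{-2}\log m\rceil$ observations. By \eqref{eq:kl}, the law of $N+1$ observations is Lipschitz in $\theta$ in total variation. It therefore suffices to attain the bound $7\eps_0$ on a sufficiently fine finite net of the ball.

The vectors $(\E_\theta c_j)_{\theta,j}$ attainable by randomized rules form a bounded convex subset of a finite-dimensional space. By the minimax theorem, it is enough to find, for each joint prior on $(\theta,j)$, a rule whose average is at most $6\eps_0$.

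Fix such a prior. The quantities $I(j;Y_{n'+1}\mid Z_{n'+1},\D_{n'})$ sum over $n'$ to at most $\log m$. Hence there is an $n'\in\{n,\dots,N\}$ at which this information is at most $\eps_0^2$ and also $\Delta_{n'}\le\eps_0$. Using $\D_{n'}$, choose $(\widehat a,\widehat A)$ from a countable dense set so as to come within $\eps_0$ of the infimum defining $\Delta_{n'}$. By Pinsker's inequality, the law of $\widetilde Y$ given $(j,\D_{n'},\widetilde Z)$ is within expected total variation $3\eps_0$ of $q_{\widehat a,\widehat A}(\cdot\mid\widetilde Z)$. Under the latter law $c_j$ has nonpositive mean, and $|c_j|\le1$. Its actual mean is thus at most $6\eps_0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:bvm}]
Take any sequence of problems with $\Delta_n\to0$, and choose $(a,A)$ measurably so that $\E\TV(\pi_n,q_{a,A})\to0$. Let $\nu$ be the posterior of $\theta^\top\widetilde X$, and let $\nu'=\N(a^\top\widetilde X,\widetilde X^\top A\widetilde X)$. The two predictive laws are the convolutions of $\nu$ and $\nu'$ with $\N\{f(\widetilde Z),\sigma^2\}$, so
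\[
|\widehat\nu(\omega)-\widehat{\nu'}(\omega)|\le2e^{\sigma^2\omega^2/2}\TV(\pi_n,q_{a,A}).
\]
Lemma \ref{lem:laws}(a) gives $\E\,\G(\mu_n)\to0$. Since the sequence was arbitrary, the required $\eps'$ exists.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
If a claim fails, there is a sequence with $p\to\infty$ and $\Delta_n\to0$, along which $n=o(\log p)$ in case (a) or $n=o(d)$ in case (b). Let $\theta'$ be a conditionally independent draw from the posterior. Then $I(\theta;\theta')\le I(\theta;\D_n)\le ne_0\le n$.

In case (a), applying \eqref{eq:dv} to $(\log p)\mathbf 1\{\theta=\theta'\}$ gives $P(\theta=\theta')\le(n+\log2)/\log p\to0$. In case (b), a uniform unit vector $v$ satisfies $\E\exp\{d(v^\top w)^2/4\}\le\sqrt2$ for every unit vector $w$. Writing $\theta'=v_1'\otimes v_2'$, we obtain from \eqref{eq:dv} that $\E(v_i^\top v_i')^2\le4(n+1)/d\to0$ for $i=1,2$.

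It follows that $(\theta^\top\widetilde X,\theta'^\top\widetilde X)$ converges in law to $\nu_\infty\otimes\nu_\infty$. Here $\nu_\infty$ is uniform on $\{-1,1\}$ in case (a), and is the law of a product of two independent standard Gaussian variables in case (b). The posterior $\nu$ of $\theta^\top\widetilde X$ therefore satisfies $\E\,\widehat\nu(\omega)=\widehat\nu_\infty(\omega)$ and $\E|\widehat\nu(\omega)|^2\to|\widehat\nu_\infty(\omega)|^2$ for each $\omega$. By Lemma \ref{lem:laws}(a), $W_2(\nu,\nu_\infty)\to0$ in probability, so $d_G(\nu)\to d_G(\nu_\infty)>0$ in probability. This contradicts Corollary \ref{cor:bvm}.
\end{proof}

\end{document}
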